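# A note on the sharp range of the bias of Rubin's variance estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Rubin's variance estimator can be biased in either direction even when the imputation model is correct. Yang & Kim (2016) gave a formula for the bias under method of moments estimation, and Xie & Meng (2017) showed that doubling the estimator makes it conservative. This paper gives sharp bounds on the relative bias, for all asymptotically linear analyses and all patterns of data missing at random. If the response probabilities lie in $[a,b]$, the ratio of Rubin's variance to the true variance lies between $\{1-(a+b)/2\}/\{1-(ab)^{1/2}\}$ and $(2-a)/a$. We characterize the imputation models that are conservative for every analysis. We also show that imputing within $K$ optimal response classes guarantees a ratio of $\cos\{\pi/(2K+1)\}$, which approaches one at the best possible rate. The smallest conservative combining rules are derived, with confidence intervals that are valid from two imputations onwards.

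*Some key words:* Congeniality; Fraction of missing information; Kantorovich inequality; Missing at random; Multiple imputation.

## 1. Introduction

Incomplete data are commonly analysed by multiple imputation (Rubin, 1987). Much of its appeal is that the analyst obtains a standard error from two numbers, the within- and between-imputation variances.

Without the congeniality of Meng (1994), this standard error can be wrong in large samples (Wang & Robins, 1998; Robins & Wang, 2000; Nielsen, 2003; Kim et al., 2006). For a method of moments estimator and one incomplete outcome, Theorem 1 of Yang & Kim (2016) gives the bias explicitly. They deduced that it is nonnegative when the outcome is missing completely at random, and showed by example that it can have either sign under missingness at random. They did not determine how large it can be, or when a negative sign is excluded.

The bias can be removed by using the imputer's scores (Robins & Wang, 2000; Guan & Yang, 2019; Yu et al., 2026), by over-imputation (Yang & Kim, 2016), or by re-imputing bootstrap samples (Bartlett & Hughes, 2020). For Rubin's estimator itself, the best general bound we know is that of Xie & Meng (2017), reviewed by Murray (2018): the estimator is at least half the true variance. They also showed that adding the within- and between-imputation standard errors is conservative. Neither bound takes account of how much is missing, or how unevenly.

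In this paper, we replace the factor one half by sharp constants that depend on the response probabilities or on the fraction of missing information. The sign result of Yang & Kim and the bound of Xie & Meng become the two extreme cases of one inequality. In §3 we also find the worst case for each given imputation model, and show how far the imputer can reduce it. The corresponding combining rules are in §4, and numerical values are in §5.

## 2. Basic Setup

Consider $n$ independent copies of $(X,Y,R)$, where $X$ is always observed, $Y$ is a vector, and $R$ is the set of its observed components. A unit supplies $O=(X,R,Y_R)$. The data are missing at random: $\mathrm{pr}(R=r\mid X,Y)$ depends only on $(X,Y_r)$. For scalar $Y$, let $\delta$ be the response indicator and $p(X)=\mathrm{pr}(\delta=1\mid X)$.

The imputation model $f(y\mid x;\theta)$ has $\theta$ in an open subset of $\mathbb R^d$ and is correct at $\theta_0$. Its score $S$ at $\theta_0$ is square integrable, with $E(S\mid X)=0$. For a function $u$ of $(X,Y)$, write $\bar u=E(u\mid O)$. The complete and observed information matrices are $\mathcal I_c=E(SS^T)$ and $\mathcal I_o=E(\bar S\bar S^T)$. A scalar parameter $\eta$ is estimated as follows.

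*Step 1.* Independently for $j=1,\ldots,M$, draw $\theta$ from its posterior distribution. Then draw each unit's missing components from their conditional distribution under this $\theta$.

*Step 2.* Evaluate a complete-sample estimator $\hat\eta_n$ and its variance estimator $\hat V_n$ on the $j$th completed dataset, obtaining $\hat\eta^{(j)}$ and $\hat V^{(j)}$.

*Step 3.* Let $\hat\eta_{\rm MI}$ and $B_M$ be the sample mean and variance of the $\hat\eta^{(j)}$, and let $W_M$ be the mean of the $\hat V^{(j)}$. Rubin's estimator is $\hat V_{\rm MI}=W_M+(1+M^{-1})B_M$.

We assume three conditions throughout.

*Condition 1.* The matrix $\mathcal I_o$ is nonsingular. The family of laws obtained by drawing $O$ from its true law, and the missing components under $\theta$, is differentiable in quadratic mean at $\theta_0$ with score $S-\bar S$.

*Condition 2.* The total variation distance between the posterior law of $n^{1/2}(\theta-\theta_0)$ and $N(\Delta_n,\mathcal I_o^{-1})$ is $o_p(1)$, where $\Delta_n=n^{-1/2}\mathcal I_o^{-1}\sum_i\bar S_i$.

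*Condition 3.* With complete data, $\hat\eta_n=\eta+n^{-1}\sum_i\psi(x_i,y_i)+o_p(n^{-1/2})$ and $n\hat V_n=E(\psi^2)+o_p(1)$, where $E(\psi)=0$ and $0<E(\psi^2)<\infty$.

Condition 2 is the conclusion of the Bernstein–von Mises theorem (van der Vaart, 1998, Ch. 10). We call $\psi$ an *analysis*. The method of moments estimator of $\eta=E\{g(X,Y)\}$ has $\psi=g-\eta$, so every such $\psi$ occurs.

Put $\kappa=E\{\psi(S-\bar S)\}$, $h=\kappa^T\mathcal I_o^{-1}S$ and $C=E\{(\psi-\bar\psi)^2\}$, and define
$$
W=E(\psi^2),\qquad B=C+E(\bar h^2),\qquad V=E\{(\bar\psi+\bar h)^2\},\qquad T=W+B. \tag{1}
$$
The following limit is known in substance (Wang & Robins, 1998; Robins & Wang, 2000; Nielsen, 2003). It is proved under our conditions in the Supplementary Material, which contains all the proofs.

**Lemma 1.** *For fixed $M\ge2$, as $n\to\infty$,*
$$
\{n^{1/2}(\hat\eta_{\rm MI}-\eta),\ nW_M,\ nB_M\}\to\{(V+B/M)^{1/2}Z,\ W,\ BU^2\}
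$$
*in distribution, where $Z\sim N(0,1)$ and $U\ge0$ are independent and $(M-1)U^2\sim\chi^2_{M-1}$.*

Biases and variances below refer to this limit. The bias of $n\hat V_{\rm MI}$ is thus $T-V=2C-2E(\bar\psi\bar h)$ for every $M$. For scalar $Y$ and $\psi=g(Y)-\eta$, this reads
$$
T-V=2\,\mathrm{pr}(\delta=0)\left(E[\mathrm{var}\{g(Y)\mid X\}\mid\delta=0]-\dot m_0^T\{E(SS^T\mid\delta=1)\}^{-1}\dot m_1\right), \tag{2}
$$
where $\dot m_k=E\{g(Y)S\mid\delta=k\}$. Formula (2) is Theorem 1 of Yang & Kim (2016).

We study $T/V$, the ratio of Rubin's variance to the true variance as $M\to\infty$. For finite $M$ the ratio is $(T+B/M)/(V+B/M)$, which lies between $T/V$ and one.

## 3. Main Result

Let $0\le a\le b\le1$, with $a<1$ and $b>0$, be constants such that almost surely
$$
\mathrm{pr}(Y\text{ is fully observed}\mid X,Y)\ge a,\qquad \mathrm{pr}(R\ne\emptyset\mid X,Y)\le b. \tag{3}
$$
For scalar $Y$ this says $a\le p(X)\le b$. The choice $(a,b)=(0,1)$ is always allowed. Define
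$$
\lambda(a,b)=\frac{1-(a+b)/2}{1-\sqrt{ab}}.
$$
Let $\gamma\in[0,1)$ be the largest eigenvalue of $I-\mathcal I_c^{-1}\mathcal I_o$, that is, the largest fraction of missing information in the imputation model.

The extreme cases occur in a simple family within the setting of (2). In a *two-stratum design*, $X$ is binary, $Y\mid X\sim N(\theta\zeta_X,1)$ with known constants $\zeta_0,\zeta_1$ and $\theta_0=0$, and $\hat\eta_n$ is the sample mean of $Y$.

**Theorem 1.** *For every imputation model and every analysis,*
$$
T\ge\lambda(a,b)V,\qquad T\ge(1-\gamma/2)V,\qquad aT\le(2-a)V. \tag{4}
$$
*Whenever $a>0$, each of the first and third inequalities is an equality in some two-stratum design satisfying (3). The second is an equality in some two-stratum design for every $\gamma\in(0,1)$. The constant $\lambda(0,b)=1-b/2$ is also best possible.*

*Remark 1.* The most negative relative bias is
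$$
\lambda(a,b)-1=-\frac{(\sqrt b-\sqrt a)^2}{2(1-\sqrt{ab})}.
$$
At $a=b$ it is zero, which is the sign result of Yang & Kim (2016, Remark 1). At $(a,b)=(0,1)$ it is $-1/2$, which is the bound of Xie & Meng (2017). For every other $(a,b)$, and for every $\gamma$, Theorem 1 is strictly stronger than that bound. Near any constant response probability in $(0,1)$, the possible underestimation is of second order in $b-a$.

*Remark 2.* For vector $\eta$, applying Theorem 1 to each linear combination gives (4) in the ordering of positive semidefinite matrices. The fractions of missing information need not be equal.

We next fix the population and the imputation model. Let $\lambda^*$ be the infimum of $T/V$ over all analyses $\psi(X,Y)$ with $V>0$. This is the guarantee that the imputer can offer to all users of the data.

**Theorem 2.** *Let $Y$ be scalar. Then $\lambda^*\le1$, and the following hold.*

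(i) *For $0<\lambda<1$, put $G_\lambda=E[SS^T/\{2-(1+\lambda)p(X)\}]$. Then $\lambda^*\ge\lambda$ if and only if*
$$
\mathcal I_cG_\lambda^{-1}\mathcal I_c-2\mathcal I_c+\lambda^{-2}(1+\lambda)\mathcal I_o
$$
*is positive semidefinite.*

(ii) *We have $T\ge V$ for every analysis if and only if $p(X)S=\mathcal I_o\mathcal I_c^{-1}S$ almost surely.*

(iii) *Suppose that some linear combination $s_0$ of the scores has $E(s_0^2)=1$, and that the measure $E[s_0^2\,1\{p(X)\in\cdot\,\}]$ has a Lebesgue density bounded by $L$. Then*
$$
1-\lambda^*\ge(32\pi^2L^2d^2)^{-1}.
$$

*Remark 3.* The condition in (ii) makes $p(X)$ an eigenvalue of a fixed matrix wherever $S\ne0$. Hence, if $p(X)$ is continuously distributed, every parametric imputation model leads to underestimation for some method of moments estimator.

Underestimation can nevertheless be made uniformly small. We use response propensity classes, a familiar device for reducing nonresponse bias (Little, 1986; Lavori et al., 1995).

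**Theorem 3.** *Let $Y$ be scalar, and divide the units into $K$ classes by cutting $p(X)$ at $0=c_0<c_1<\cdots<c_K=1$. Suppose that the imputation model has separate parameters in each nonempty class. The infimum of $T/V$ over all populations, response mechanisms, such models and analyses is $\min_k\lambda(c_{k-1},c_k)$. Moreover, with $\omega=\pi/(2K+1)$,*
$$
\max_{c_1,\ldots,c_{K-1}}\ \min_k\lambda(c_{k-1},c_k)=\cos\omega,
$$
*and the maximum is attained only at $c_k=\sin^2(k\omega)/\cos^2(\omega/2)$.*

*Remark 4.* The factor one half is the case $K=1$, and no lower bound on $p(X)$ is needed. Now fix a model satisfying the hypothesis of Theorem 2(iii). Any enlargement to $d$ parameters retains the score $s_0$, so its worst relative underestimation is at least a constant times $d^{-2}$. Fitting the model separately in $K$ optimal classes uses $O(K)$ parameters and, provided Conditions 1 and 2 still hold, gives $1-\lambda^*\le\pi^2/(8K^2)$. Thus $d^{-2}$ is the optimal order among all enlargements, whether or not they use classes.

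## 4. Alternative Variance Estimation

Theorem 1 uses only the sum $W+B$. Using the two terms separately gives tighter bounds. Put
$$
\rho(a)=\left(\frac{1-\sqrt a}{1+\sqrt a}\right)^{1/2}.
$$

**Theorem 4.** *For every imputation model and every analysis, $aB\le(1-a)W$ and $(1-\gamma)B\le W$, and*
$$
|\sqrt V-\sqrt W|\le\rho(a)\sqrt B, \tag{5}
$$
$$
\sqrt V\le\{W-(1-\gamma)B\}^{1/2}+(\gamma B)^{1/2}. \tag{6}
$$
*For every $a\in(0,1)$ and every value of $B/W$ in $(0,(1-a)/a)$, some two-stratum design with $p(X)\ge a$ has $\sqrt V=\sqrt W+\rho(a)\sqrt B$. For every $\gamma\in(0,1)$ and every value of $B/W$ in $(0,1/(1-\gamma))$, some two-stratum design gives equality in (6).*

*Remark 5.* Inequality (5) leads to the variance estimator
$$
\{\sqrt{W_M}+\rho(a)\sqrt{B_M}\}^2+M^{-1}B_M. \tag{7}
$$
The standard error rule of Xie & Meng (2017) is (7) with $\rho(a)$ replaced by one, whereas $\rho(0.5)=0.41$. Equality is attained throughout the range of $B/W$, and the analysis can be rescaled. Hence no smaller function of $(W,B,a)$ is always conservative. In the same sense, (6) is the smallest conservative function of $(W,B,\gamma)$.

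*Remark 6.* The imputer can estimate $\gamma$ without modelling the response mechanism; it is the limiting convergence rate of the EM algorithm (Dempster et al., 1977). It also gives a simple check. If the analyst's fraction of missing information $f=B/T$ is at least $\gamma$, then
$$
W-(1-\gamma)B=T(1-2f+\gamma f)\le T(1-\sqrt{\gamma f})^2,
$$
so (6) gives $V\le T$. Rubin's estimator can therefore be too small only if $f<\gamma$.

For small $M$, the randomness of $B_M$ must be allowed for. Let $z_\alpha$ and $t_\alpha$ be the $1-\alpha/2$ quantiles of $N(0,1)$ and $t_{M-1}$. The next result adapts the device of Banerjee (1960) for the Behrens–Fisher problem.

**Theorem 5.** *Let $M\ge2$ and $0<\alpha<1$. If $\sqrt V\le\sqrt W+\rho\sqrt B$ for a constant $\rho\ge0$, then*
$$
\hat\eta_{\rm MI}\pm\{(z_\alpha\sqrt{W_M}+\rho t_\alpha\sqrt{B_M})^2+t_\alpha^2B_M/M\}^{1/2}
$$
*has asymptotic coverage at least $1-\alpha$. If $T\ge\lambda V$ for a constant $\lambda>0$, so does*
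$$
\hat\eta_{\rm MI}\pm\{\lambda^{-1}(z_\alpha^2W_M+t_\alpha^2B_M)+t_\alpha^2B_M/M\}^{1/2}.
$$

By Theorem 4 one may take $\rho=\min\{\rho(a),\sqrt\gamma\}$, and Theorems 1–3 supply values of $\lambda$. Consistent estimates of these constants may be substituted.

## 5. Numerical Illustration

The values in this section are calculated from the formulae, without simulation. Consider a two-stratum design in which five sixths of the units have $\zeta=1$ and always respond. The rest have $\zeta=5$ and respond with probability $1/4$. Then $W=1$, $B=1/3$ and $V=16/9$. Only one eighth of the outcomes are missing, yet Rubin's variance is 25% too small. Doubling it overstates $V$ by 50%, and adding standard errors overstates $V$ by 40%. Rule (7) with $a=1/4$ is exact.

Table 1 shows the worst cases under different assumptions. As $M\to\infty$, a ratio $T/V=\lambda$ gives Rubin's 95% interval the coverage $2\Phi(1.96\sqrt\lambda)-1$.

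Table 1. *Sharp lower limits for the relative bias of Rubin's variance estimator and the coverage of its 95% interval*

| Assumption | Relative bias (%) | Coverage (%) |
|---|---:|---:|
| None | −50.0 | 83.4 |
| $a=0.25,\ b=1$ | −25.0 | 91.0 |
| $a=0.5,\ b=1$ | −14.6 | 93.0 |
| $a=0.5,\ b=0.9$ | −8.9 | 93.9 |
| $a=0.5,\ b=0.7$ | −2.1 | 94.8 |
| $\gamma=0.3$ | −15.0 | 92.9 |
| Two optimal classes, cut at 0.38 | −19.1 | 92.2 |
| Three optimal classes, cut at 0.20, 0.64 | −9.9 | 93.7 |
| Five optimal classes, cut at 0.08, 0.30, 0.58, 0.84 | −4.1 | 94.5 |

## 6. Discussion

Our results assume independent units and, like those of Yang & Kim (2016) and Xie & Meng (2017), a correct imputation model. The rules in §4 are conservative rather than consistent, and are meant for an analyst who has only the usual output and one of the constants $a$ or $\gamma$.

Theorem 3 treats the classes as known, as they are when data are missing by design. It concerns calibration only, and enlarging the model may increase $V$. We have not treated classes estimated from the same sample, nor found the best constant in Theorem 2(iii).

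## Supplementary Material

### S1. Proof of Lemma 1

For $t=(t_1,\ldots,t_M)\in\mathbb R^{Md}$, let $E_{n,t}$ denote expectation when the $j$th imputation uses the fixed value $\theta_0+n^{-1/2}t_j$. If that value is outside the parameter space, use $\theta_0$. Let $\Xi_n$ collect $n^{1/2}(\hat\eta^{(j)}-\eta)$ and $n\hat V^{(j)}$ for all $j$.

At $t=0$, missingness at random implies that each completed dataset is distributed as a complete sample. Condition 3 therefore applies to each. By Condition 1 and local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the loglikelihood ratio of $t$ against $0$ is
$$
\sum_{j=1}^M\Big\{n^{-1/2}t_j^T\sum_{i=1}^n(S_i^{(j)}-\bar S_i)-\tfrac12t_j^T(\mathcal I_c-\mathcal I_o)t_j\Big\}+o_p(1).
$$
Given $O_i$, the pairs $(\psi_i^{(j)}-\bar\psi_i,\ S_i^{(j)}-\bar S_i)$ are centred and independent over $j$. The unconditional covariance within a pair is $\kappa$. The central limit theorem and Le Cam's third lemma show that, under each fixed $t$ and jointly in $j$,
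$$
\{\Delta_n,\ n^{1/2}(\hat\eta^{(j)}-\eta),\ n\hat V^{(j)}\}\to(\Delta,\ \Gamma+\varepsilon_j+\kappa^Tt_j,\ W).
$$
Here $(\Delta,\Gamma)$ is centred normal with the covariance of $(\mathcal I_o^{-1}\bar S,\bar\psi)$. The $\varepsilon_j\sim N(0,C)$ are independent of it and of each other.

Let $\varphi$ be the $N(0,\mathcal I_o^{-1})$ density. For bounded continuous $F$, Condition 2 gives
$$
E\{F(\Xi_n)\}=\int E_{n,t}\Big\{F(\Xi_n)\prod_j\varphi(t_j-\Delta_n)\Big\}\,dt+o(1).
$$
The integrand converges for each $t$. It is dominated by $\sup|F|$ times the integrand for $F=1$, which is a probability density converging pointwise to a probability density. The generalized dominated convergence theorem thus applies.

The limit is obtained by setting $t_j=\Delta+\xi_j$, with further independent variables $\xi_j\sim N(0,\mathcal I_o^{-1})$. Hence $n^{1/2}(\hat\eta^{(j)}-\eta)$ converges, jointly in $j$, to
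$$
(\Gamma+\kappa^T\Delta)+(\varepsilon_j+\kappa^T\xi_j).
$$
The first term is $N(0,V)$. The second terms are independent $N(0,B)$ variables, independent of the first. The lemma follows from the independence of a normal sample mean and variance. ∎

### S2. A representation of the bias

Let $H$ be the Hilbert space of centred square-integrable functions of $(X,Y)$, with $\langle u,v\rangle=E(uv)$. Write $H=H_X\oplus H_0$, where $H_X$ consists of the functions of $X$ and $H_0=\{u:E(u\mid X)=0\}$. Let $Q$ be the orthogonal projection onto the span $\mathcal S\subset H_0$ of the scores.

Let $Au=E(\bar u\mid X,Y)$ be the usual information operator (Bickel et al., 1993). It is self-adjoint, because $\langle u,Av\rangle=E(\bar u\bar v)$. It is the identity on $H_X$, and so leaves $H_0$ invariant. For scalar $Y$, it acts on $H_0$ as multiplication by $p(X)$.

For $u\in H_0$, we have $\bar u=u$ when $Y$ is fully observed and $\bar u=0$ when $R=\emptyset$. By (3) and Jensen's inequality,
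$$
a\|u\|^2\le E(\bar u^2)\le E\{u^2\,1(R\ne\emptyset)\}\le b\|u\|^2.
$$
Thus $aI\le A\le bI$ on $H_0$, and $aI\le A\le I$ on $H$.

Since $\kappa=\langle(I-A)\psi,S\rangle$, the function $h$ is the unique element of $\mathcal S$ satisfying
$$
QAh=Q(I-A)\psi. \tag{S1}
$$
With $\phi=\psi+h$, equation (S1) is equivalent to $h=Q(I-A)\phi$. In particular, every nonzero $\phi\in H$ arises from an analysis, namely $\psi=\phi-Q(I-A)\phi$. Also
$$
\psi-A\phi=(I-Q)(I-A)\phi,
$$
which is orthogonal to $h=\phi-\psi$. This orthogonality says $\langle\psi,\phi\rangle+\langle\psi,A\phi\rangle=W+V$, because $V=\langle\phi,A\phi\rangle$. From (1),
$$
B=W-\langle\psi,A\psi\rangle+\langle h,Ah\rangle=W+V-2\langle\psi,A\phi\rangle.
$$
Consequently
$$
2\langle\psi,A\phi\rangle=V+W-B,\qquad 2\langle\psi,\phi\rangle=V+W+B, \tag{S2}
$$
and
$$
T-V=2\langle\phi,\psi-A\phi\rangle=2\langle(I-Q)\phi,(I-A)\phi\rangle. \tag{S3}
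$$
We now regard $T$ and $V$ as quadratic forms in $\phi$. They are additive over orthogonal subspaces that are invariant under both $A$ and $Q$, and they coincide on $H_X$.

The next lemma is of Kantorovich type. For related bounds on symmetrized products of operators, see Strang (1962).

**Lemma 2.** *Suppose that $aI\le A\le bI$ on an $A$-invariant subspace containing $\phi$. Then $T\ge\lambda(a,b)V$ and $aT\le(2-a)V$.*

*Proof.* Take $\|\phi\|=1$ and put $r=1-\|(I-A)\phi\|$, so that $r\ge a$. By (S3),
$$
T=1+\langle(I-2Q)\phi,(I-A)\phi\rangle.
$$
The operator $I-2Q$ is an isometry, so $r\le T\le2-r\le2-a$. Since $V\ge a$, the second assertion follows.

On the subspace, $(A-aI)(bI-A)\ge0$, so $\|A\phi\|^2\le(a+b)V-ab$. Substituting in $(1-r)^2=1-2V+\|A\phi\|^2$ gives
$$
(2-a-b)V\le2r-r^2-ab\le2r(1-\sqrt{ab})\le2T(1-\sqrt{ab}).\qquad∎
$$

### S3. Proof of Theorem 1

*The inequalities.* Apply Lemma 2 on $H_0$, and use $T=V$ on $H_X$. Since $\lambda(a,b)\le1$ and $a\le2-a$, the first and third inequalities follow.

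For the second, $C=\langle\psi,(I-A)\psi\rangle$, and (S1) gives $B-C=\langle h,Ah\rangle=\langle h,(I-A)\psi\rangle$. The definition of $\gamma$ gives $(1-\gamma)\langle h,(I-A)h\rangle\le\gamma\langle h,Ah\rangle$. By the Cauchy–Schwarz inequality for $I-A$,
$$
(1-\gamma)(B-C)^2\le\gamma C(B-C),
$$
and hence
$$
(1-\gamma)B\le C\le(1-a)W. \tag{S4}
$$
The triangle inequality for $\bar\psi+\bar h$ now gives
$$
\sqrt V\le\sqrt{W-C}+\sqrt{B-C}\le x+y,\qquad x=\{W-(1-\gamma)B\}^{1/2},\quad y=(\gamma B)^{1/2}. \tag{S5}
$$
If $\gamma=0$, this implies $V\le T$. Otherwise put $k=\gamma/(2-\gamma)$. Then
$$
(x+y)^2\le(1+k)(x^2+y^2/k)=2T/(2-\gamma),
$$
with equality when $y=kx$.

*Sharpness.* In a two-stratum design write $w=\mathrm{pr}(X=0)$, $p=p(X)$ and $\zeta=\zeta_X$. Conditions 1–3 hold with a flat prior whenever $E(p\zeta^2)>0$. We have $\psi=Y$, $S=\zeta Y$ and $h=c\zeta Y$, where $c=E\{(1-p)\zeta\}/E(p\zeta^2)$. Therefore $W=1$ and
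$$
B=E(1-p)+c^2E(p\zeta^2),\qquad V=E\{p(1+c\zeta)^2\},\qquad T+V=2E(1+c\zeta). \tag{S6}
$$

For the first inequality with $0<a<b$, put $m=\sqrt{ab}$ and take
$$
p(0)=a,\qquad p(1)=b,\qquad v=2/(p+m),\qquad \zeta=v-1>0.
$$
Then $c=1$ exactly when $E\{(v-1)(pv-1)\}=0$. The factor $pv-1=(p-m)/(p+m)$ has opposite signs in the two strata, so some $w\in(0,1)$ achieves this. For that $w$, (S6) gives $T+V=E\{(p+m)v^2\}$, whence $T=mE(v^2)$. Using $p^2=(a+b)p-m^2$, we obtain
$$
0=4E\{(v-1)(pv-1)\}=E\{v^2(2-p-m)(p-m)\}=(2-a-b)V-2(1-m)T.
$$
This is the required equality. Letting $a\downarrow0$ shows that $\lambda(0,b)$ is best possible. For $a=b$, take $p\equiv a$ and $\zeta\equiv1$, which gives $T=V=1/a$.

For the third inequality take $p\equiv a$, $\zeta_0=-1$, $\zeta_1=1$ and $w=1/2$. Then $c=0$, $V=a$ and $T=2-a$.

For the second take
$$
p(0)=0,\qquad p(1)=1,\qquad \zeta_0=(\gamma/w)^{1/2},\qquad \zeta_1=\{(1-\gamma)/(1-w)\}^{1/2}.
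$$
Then $\mathcal I_c=1$, $\mathcal I_o=1-\gamma$ and $c=(\gamma w)^{1/2}/(1-\gamma)$. By (S6),
$$
B=w/(1-\gamma),\qquad \sqrt V=(1-w)^{1/2}+\{\gamma w/(1-\gamma)\}^{1/2}=x+y. \tag{S7}
$$
As $w$ ranges over $(0,1)$, the ratio $y/x$ takes every positive value, including $k$. ∎

### S4. Proof of Theorem 2

A nonzero $\phi\in\mathcal S$ has $T=V>0$ by (S3). Together with Theorem 1, this gives $1/2\le\lambda^*\le1$.

For $\lambda\le1$, the form $T-\lambda V$ is nonnegative on $H_X$. It therefore suffices to consider $\phi=s+e\in H_0$, with $s\in\mathcal S$ and $e\perp\mathcal S$. Put $D=2I-(1+\lambda)A$. Expanding (S3) gives
$$
T-\lambda V=\langle e,De\rangle-2\lambda\langle e,As\rangle+(1-\lambda)\langle s,As\rangle. \tag{S8}
$$

(i) Here $D\ge(1-\lambda)I$ is invertible. With $k=\lambda/(1+\lambda)$ and $u=e+ks$, the right side of (S8) is
$$
\langle u,Du\rangle-2k^2\|s\|^2+(1+\lambda)^{-1}\langle s,As\rangle.
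$$
Fix $s=c^TS$. As $e$ varies, $u$ ranges over all elements of $H_0$ with $\langle u,S\rangle=k\mathcal I_cc$. On this set, $\langle u,Du\rangle$ is minimized at $u=kc^T\mathcal I_cG_\lambda^{-1}D^{-1}S$, where it equals $k^2c^T\mathcal I_cG_\lambda^{-1}\mathcal I_cc$. Hence
$$
\min_e(T-\lambda V)=k^2c^T\{\mathcal I_cG_\lambda^{-1}\mathcal I_c-2\mathcal I_c+\lambda^{-2}(1+\lambda)\mathcal I_o\}c,
$$
which proves (i).

(ii) Let $\epsilon$ be the maximum of $\|(I-Q)As\|$ over unit vectors $s\in\mathcal S$. In (S8) take a maximizing $s$, $\lambda=\lambda^*$ and $e=\lambda^*(I-Q)As/2$. The left side is nonnegative, while $D\le2I$ and $A\le I$. Therefore
$$
1-\lambda^*\ge(\lambda^*\epsilon)^2/2\ge\epsilon^2/8. \tag{S9}
$$
So $\lambda^*=1$ implies $\epsilon=0$. Conversely, if $\epsilon=0$, then (S8) with $\lambda=1$ gives $T-V=2\langle e,(I-A)e\rangle\ge0$. Finally, $\epsilon=0$ means that $AS=QAS$ componentwise, and these two vectors are $p(X)S$ and $\mathcal I_o\mathcal I_c^{-1}S$.

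(iii) Let $s_1,\ldots,s_d$ be an orthonormal eigenbasis of $QAQ$ on $\mathcal S$, with eigenvalues $\mu_j$. Then $\|(A-\mu_jI)s_j\|=\|(I-Q)As_j\|\le\epsilon$. We use a weighted Cauchy–Schwarz inequality, as in Hardy's (1936) proof of Carlson's inequality. For $\tau>\epsilon$,
$$
\langle s_0,s_j\rangle^2\le E\left[\frac{s_0^2}{\{p(X)-\mu_j\}^2+\tau^2}\right]E\left(s_j^2\,[\{p(X)-\mu_j\}^2+\tau^2]\right)\le\frac{\pi L}{\tau}\cdot2\tau^2.
$$
Summing over $j$ gives $1\le2\pi Ld\tau$. Hence $\epsilon\ge(2\pi Ld)^{-1}$, and (S9) completes the proof. ∎

### S5. Proof of Theorem 3

Let $H_k$ consist of the elements of $H_0$ that vanish outside class $k$. These subspaces are orthogonal, span $H_0$ and are invariant under $A$. They are also invariant under $Q$, because each component of $S$ lies in one of them. On $H_k$ we have $c_{k-1}I\le A\le c_kI$. Lemma 2 and additivity give $T\ge\min_k\lambda(c_{k-1},c_k)V$.

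To approach this bound, use the first design of §S3, with both response probabilities inside the worst class and tending to its endpoints.

Let $c_k^*=\sin^2(k\omega)/\cos^2(\omega/2)$. These values increase from $0$ to $1$, since $K\omega=(\pi-\omega)/2$. Take $x=(k-1)\omega$ in the identity
$$
\sin^2x+\sin^2(x+\omega)-2\sin x\,\sin(x+\omega)\cos\omega=\sin^2\omega
$$
and divide by $\cos^2(\omega/2)$. The result is
$$
c^*_{k-1}+c_k^*-2(c_{k-1}^*c_k^*)^{1/2}\cos\omega=2-2\cos\omega.
$$
Thus $\lambda(c_{k-1}^*,c_k^*)=\cos\omega$ for every $k$.

For $0\le u<v\le1$, the function $1-\lambda(u^2,v^2)=(v-u)^2/\{2(1-uv)\}$ is strictly increasing in $v$. It is strictly decreasing in $u$, because $v(v-u)<2(1-uv)$. Enlarging an interval therefore strictly decreases $\lambda$.

For any other cut points, some $[c_{k-1},c_k]$ strictly contains $[c^*_{k-1},c^*_k]$. Indeed, take the first $k$ with $c_k>c_k^*$ if there is one, and otherwise the last $k$ with $c_{k-1}<c^*_{k-1}$. That class has $\lambda(c_{k-1},c_k)<\cos\omega$. ∎

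### S6. Proof of Theorem 4

The bounds on $B$ follow from (S4) and $1-\gamma\ge a$. Inequality (6) is (S5), and its sharpness is (S7).

For (5), put $m=\sqrt a$. On $H$,
$$
(1+m)^2A-(A+mI)^2=(I-A)(A-aI)\ge0.
$$
Hence $\|(A+mI)\phi\|\le(1+m)\sqrt V$. By (S2),
$$
(1+m)(V+W)-(1-m)B=2\langle\psi,(A+mI)\phi\rangle\le2(1+m)\sqrt{WV}, \tag{S10}
$$
which rearranges to (5).

For sharpness, fix $v\in(1,1/m)$. Take the two-stratum design with $p(0)=a$, $p(1)=1$ and $1+\zeta=v/\sqrt p$. The equation $c=1$ becomes
$$
w(v/m-1)(vm-1)+(1-w)(v-1)^2=0,
$$
which has a solution $w\in(0,1)$. Then $V=v^2$ and $(A+mI)\phi=(1+m)v\psi$, so (S10) is an equality. Thus $\rho(a)\sqrt B=v-1=\sqrt V-\sqrt W$. As $v$ ranges over $(1,1/m)$, $B$ ranges over $(0,(1-a)/a)$. ∎

### S7. Proof of Theorem 5

Each squared half-width has the form $q(z_\alpha\sqrt{W_M},t_\alpha\sqrt{B_M})$. Here $q(x,y)=q_1x^2+2q_2xy+q_3y^2$ is positive definite with nonnegative coefficients. In each case the hypothesis gives
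$$
\sigma^2=q(\sqrt W,\sqrt B)\ge V+B/M.
$$
Put $\beta=(q_1W+q_2\sqrt{WB})/\sigma^2\in[0,1]$. The Cauchy–Schwarz inequality for $q$ gives
$$
q(z_\alpha\sqrt W,\ t_\alpha U\sqrt B)^{1/2}\ge\sigma\{\beta z_\alpha+(1-\beta)t_\alpha U\}.
$$
The function $F(x)=\mathrm{pr}(|Z|<x)$ is concave on $[0,\infty)$. By Lemma 1 and the portmanteau theorem, the lower limit of the coverage is at least
$$
E[F\{\beta z_\alpha+(1-\beta)t_\alpha U\}]\ge\beta F(z_\alpha)+(1-\beta)E\{F(t_\alpha U)\}=1-\alpha.\qquad∎
$$

## References

Banerjee, S. K. (1960). Approximate confidence interval for linear functions of means of $k$ populations when the population variances are not equal. *Sankhyā* **22**, 357–8.

Bartlett, J. W. & Hughes, R. A. (2020). Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Statist. Meth. Med. Res.* **29**, 3533–46.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. & Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

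Dempster, A. P., Laird, N. M. & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* **39**, 1–38.

Guan, Q. & Yang, S. (2019). A unified framework for causal inference with multiple imputation using martingale. arXiv:1911.04663.

Hardy, G. H. (1936). A note on two inequalities. *J. Lond. Math. Soc.* **11**, 167–70.

Kim, J. K., Brick, J. M., Fuller, W. A. & Kalton, G. (2006). On the bias of the multiple-imputation variance estimator in survey sampling. *J. R. Statist. Soc. B* **68**, 509–21.

Lavori, P. W., Dawson, R. & Shera, D. (1995). A multiple imputation strategy for clinical trials with truncation of patient data. *Statist. Med.* **14**, 1913–25.

Little, R. J. A. (1986). Survey nonresponse adjustments for estimates of means. *Int. Statist. Rev.* **54**, 139–57.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9**, 538–58.

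Murray, J. S. (2018). Multiple imputation: a review of practical and theoretical findings. *Statist. Sci.* **33**, 142–59.

Nielsen, S. F. (2003). Proper and improper multiple imputation. *Int. Statist. Rev.* **71**, 593–607.

Robins, J. M. & Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87**, 113–24.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Strang, W. G. (1962). Eigenvalues of Jordan products. *Am. Math. Mon.* **69**, 37–40.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, N. & Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* **85**, 935–48.

Xie, X. & Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? (with Discussion). *Statist. Sinica* **27**, 1485–594.

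Yang, S. & Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* **103**, 244–51. arXiv:1508.06977.

Yu, S., D'Agostino McGowan, L. & Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
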